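# LEARNING APPROXIMATE CORRELATED EQUILIBRIA IN EVERY FINITE GAME

Claude

*Autonomous unpublished manuscript*

## Myopic Best Replies with Harmonic Matching and Graded Revision Rates

**Abstract**

A finite population is randomly matched to play a finite $n$-player game. A player who revises her action best-replies to what her potential opponents are doing at that moment. Ianni (1998) proved that in potential games, barring ties, this leads to a correlated equilibrium. We exhibit a matching, independent of payoffs, under which it leads to an approximate correlated equilibrium in every finite game, provided revision rates are graded. Players occupy $N$ sites on a circle, meet with probability roughly inversely proportional to their distance, and revise at rates that fall geometrically from site to site. From any initial state and at every sufficiently late date, the expected average gain from deviating is $O(1/\sqrt{\ln N})$.

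Among power-law matchings with geometric rates, both ingredients are necessary: with any other exponent, or with equal rates, best replies can fail in some game. Equal revision frequencies can be restored if the opportunity to revise follows a random walk through nested districts. For fixed $n$ and accuracy, the population size and the waiting time are then polynomial in the size of the game. Finally, once payoff-irrelevant types are added to the circle, every strict correlated equilibrium is approximated by absorbing states.

## 1 Introduction

The theory of learning in games asks which equilibrium notions can be defended as outcomes of simple behaviour. For correlated equilibrium (Aumann (1974)) it has an answer that covers all finite games. If players best-reply to calibrated forecasts (Foster and Vohra (1997)) or match their regrets (Hart and Mas-Colell (2000)), the time average of play approaches the set of correlated equilibria. In these procedures the players keep records, and their common history serves as the correlation device. Procedures that go on to reach approximate Nash equilibrium, such as that of Foster and Hart (2018), also use the past.

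Much less is known about players who keep no records and simply best-reply to the present. Positive results concern special classes: potential games (Monderer and Shapley (1996)), games with complementarities (Kukushkin, Takahashi and Yamamori (2005)), and most many-player games among those that have a pure equilibrium (Johnston, Savery, Scott and Tarbush (2023)). In general, best replies cycle. Viossat (2008) shows that the continuous best-reply dynamics can even eliminate every action used in a correlated equilibrium.

A population offers a second source of correlation, namely who meets whom. Mailath, Samuelson and Shaked (1997) show that the equilibria of a locally matched population induce correlated equilibria of the underlying game. Ianni (1998) adds dynamics. She proves that in a potential game, barring ties, myopic best replies reach such an equilibrium under any matching. She also remarks that the matching plays a part similar to that of history in the work of Hart and Mas-Colell, and takes the comparison no further.

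This paper asks whether the comparison extends to learning. Can a pattern of meetings, fixed without knowledge of the payoffs, lead memoryless players to correlated equilibrium in *every* game? We show that it can, to any desired accuracy, if revision opportunities are suitably allocated.

Section 2 sets out the model. Section 3 introduces the *harmonic matching*, in which partners are drawn from a random arc of a circle and all orders of magnitude of its length are equally likely. Whatever the players do, such an arc looks almost like the next arc of the same length. This kind of averaging over scales is not new. Drucker (2013) uses it to predict a sequence on a window of random length. Our entropy argument follows those of Peng (2025) and Fishelson, Golowich, Mohri and Schneider (2025) for calibration, which build on Dagan, Daskalakis, Fishelson and Golowich (2024) and Peng and Rubinstein (2024). In those papers an algorithm averages past observations over many horizons. Here the averages are over space, and nobody remembers anything.

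Section 4 contains the main result. If revision rates fall geometrically along the circle, static expectations become approximately correct, whatever the payoffs. Best replies therefore produce an approximate correlated equilibrium at each late date, and not only on average over time. The rates need not be imposed separately: they arise if players revise when they are matched and population density grows along the circle. Separated time scales were used by Leslie and Collins (2003) to obtain convergence in particular games. We know of no earlier result for memoryless best replies that covers all finite games.

Section 5 shows that the hypotheses are sharp within a natural family. If arc lengths follow a power law with exponent $\alpha$ and neighbouring rates have ratio $\lambda\ge1$, learning succeeds in all games if and only if $\alpha=1$ and $\lambda>1$. The same exponent is singled out, for a different purpose, in Kleinberg's (2000) theory of navigation in networks.

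Graded rates treat players unequally and make learning slow. Section 6 removes both drawbacks by giving up the independence of successive revision opportunities. Section 7 provides a converse: in a richer payoff-independent population, every strict correlated equilibrium is approximately a long-run outcome.

## 2 The Model

The framework is that of Ianni (1998), with a fixed role for each player. We write it in continuous time and allow revision rates to differ.[1]

### 2.1 The game

The underlying game $G$ has $n\ge2$ roles, finite action sets $A_i$, and payoff functions $\Pi_i:A\to[0,1]$, where $A=\prod_iA_i$. Payoffs extend linearly to distributions. In examples we omit the rescaling to $[0,1]$. For distributions on a finite set, $\|p-q\|=\frac12\sum_x|p(x)-q(x)|$.

**Definition 1 (Population Game)** *A population consists of disjoint finite sets $\Omega_1,\dots,\Omega_n$. A matching is a distribution $\mu$ on $\prod_i\Omega_i$ under which each player $\omega$ is drawn with probability $\mu(\omega)>0$. The $n$ players drawn play $G$.*

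A *profile* $a$ assigns an action $a_\omega\in A_i$ to each $\omega\in\Omega_i$. It induces a distribution $\mu_a$ on $A$, the actions seen in a random match. For $\omega\in\Omega_i$, let $q_\omega(a)$ be the distribution of her opponents' actions, conditional on her being drawn.

### 2.2 Equilibria

The *regret* of $\omega\in\Omega_i$ and the *average regret* of role $i$ are

$$g_\omega(a)=\max_{b\in A_i}\Pi_i(b,q_\omega(a))-\Pi_i(a_\omega,q_\omega(a)),\qquad g_i(a)=\sum_{\omega\in\Omega_i}\mu(\omega)g_\omega(a).$$

A profile is an equilibrium of the population game when all regrets vanish. For a distribution $\psi$ on $A$, put

$$D_i(\psi)=\max_{\phi:A_i\to A_i}\sum_{x\in A}\psi(x)\big[\Pi_i(\phi(x_i),x_{-i})-\Pi_i(x)\big],\qquad D(\psi)=\max_iD_i(\psi).$$

These functions are continuous and convex.

**Definition 2 (Correlated Equilibrium)** *$\psi$ is an $\varepsilon$-correlated equilibrium if $D(\psi)\le\varepsilon$. The set of correlated equilibria is $\Psi(G)=\{\psi:D(\psi)=0\}$. A correlated equilibrium is strict if each action $x_i$ of positive probability is the unique best reply to $\psi(\cdot\mid x_i)$.*

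### 2.3 Learning Processes

A revising player observes $q_\omega(a)$ and applies a *rule*: a fixed map from this observation and her current action to a lottery over her actions. Rules may differ across players. A rule has *loss at most $\kappa$* if its lottery always earns within $\kappa$ of the best payoff against the observed distribution. Two cases are of particular interest.

**MBR:** A myopic best-reply rule has loss zero. Any way of breaking ties that fits the definition of a rule is allowed.

**NBR:** The noisy best-reply rule chooses $b$ with probability proportional to $\exp[\sigma\Pi_i(b,q_\omega(a))]$. Its loss is at most $\sigma^{-1}\ln|A_i|$.[2]

Except in Section 6, players have *independent clocks*, as in Blume (1993): player $\omega$ revises at the rings of a Poisson clock of rate $r_\omega>0$. The profile $a_t$ is then a finite Markov chain. For each initial profile, $\lim_{t\to\infty}E\mu_{a_t}$ exists. We call it a *long-run outcome*.

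**Definition 3 (Forecast Error)** *If $\tau$ is the date of the last revision by $\omega$ up to date $t$, her forecast error is $e_\omega(t)=\|q_\omega(a_t)-q_\omega(a_{\tau-})\|$. If she has not yet revised, $e_\omega(t)=1$. The average error of role $i$ is $e_i(t)=\sum_{\omega\in\Omega_i}\mu(\omega)e_\omega(t)$.*

The error measures how far a player's environment has moved since she last responded to it. Small errors are all we need.

**Proposition 1** *(1) For every profile, $D_i(\mu_a)\le g_i(a)$.*

*(2) If all rules have loss at most $\kappa$, and revision opportunities are allocated independently of choices, then $Eg_i(a_t)\le\kappa+2Ee_i(t)$.*

**Proof.** See Appendix.

Part (1) is the approximate form of the observation of Mailath, Samuelson and Shaked (1997).

## 3 Matching Across Scales

As in Ellison (1993), players live on a circle. It has circumference $N\ge2$, and *site* $j=0,\dots,N-1$ is the interval $[j,j+1)$. Site $j$ houses $M_j\ge1$ players of each role. Unless stated otherwise, $M_j=1$.

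**Definition 4 (Arc Matching)** *Draw a length $\ell\in[1,N]$ and, independently, a uniform point $s\in[0,N)$. Let $I$ be the arc $[s,s+\ell)$. For each role independently, draw a uniform point of $I$, and then a uniform player of that role from the site containing the point.*

*The matching has concentration at most $m$ if $\ell$ has a density bounded by $m/\ell$. It is the power-law matching $\mu^\alpha$ if the density is proportional to $\ell^{-\alpha}$. The harmonic matching is $\mu^1$, for which $m=1/\ln N$.*

Under the harmonic matching with $n=2$, a player meets a given partner at distance $d$, where $1\ll d\ll N$, with probability about $1/(2d\ln N)$. Her partners at distances between 10 and 100 thus matter about as much as those between 100 and 1000.

Let $z_{I,i}(a)$ be the distribution of the action of a role-$i$ player drawn from the arc $I$. Let $p_I(a)=\bigotimes_iz_{I,i}(a)$ be the distribution of play in that arc. Write $I^+=[s+\ell,s+2\ell)$ for the next arc, and

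$$\Delta_I(a)=\|p_I(a)-p_{I^+}(a)\|.$$

**Proposition 2** *If the matching has concentration at most $m$, then for every profile $a$,*

$$E_I\,\Delta_I(a)\le\sqrt{2\ln2\cdot m\ln|A|}.$$

**Proof.** See Appendix.

A profile can make adjacent arcs differ sharply at one scale, but not at most scales. Merging two different arcs raises entropy, and entropy cannot exceed $\ln|A|$.

## 4 Does play approach an equilibrium?

We say that independent clocks are *graded with ratio* $\lambda>1$ if all players at site $j$ have the same rate $r_j$, and $r_{j+1}\le r_j/\lambda$ for $j<N-1$. Let $R=\sum_\omega r_\omega$.

**Theorem 1** *Consider an arc matching with concentration at most $m$, and clocks graded with ratio $\lambda>1$. Put*

$$\varepsilon=3\sqrt{m\ln|A|}+\Big(4+\frac{n\lambda}{\lambda-1}\Big)m.$$

*For every finite game, all rules, every initial profile, every role $i$ and every date $t\ge R/(m\,r_{N-1})^2$:*

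*(1) $Ee_i(t)\le\varepsilon$;*

*(2) if all rules have loss at most $\kappa$, then $ED_i(\mu_{a_t})\le Eg_i(a_t)\le\kappa+2\varepsilon$.*

**Proof.** See Appendix.

To see why this holds, take a player and an arc $I$ in which she is matched. Many players in $I$ are far faster than she is, and may have changed their actions many times since she last revised. Almost all players in $I^+$ are far slower, so $I^+$ has barely changed. By Proposition 2, $I$ typically resembled $I^+$ when she revised, and typically resembles it now. Hence aggregate play in $I$ has barely changed either.

The argument never uses payoffs. It needs no potential and no absorbing state, and individual actions may keep changing forever.

**Corollary 1** *Fix a finite game $G$ and $\lambda>1$. Suppose $G$ is played under MBR, with the harmonic matching and clocks graded with ratio $\lambda$. Then for every neighbourhood $V$ of $\Psi(G)$, uniformly over initial profiles,*

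$$\lim_{N\to\infty}\ \liminf_{t\to\infty}\ \Pr[\mu_{a_t}\in V]=1.$$

*For each $N$, every long-run outcome is a $2\varepsilon$-correlated equilibrium, where $\varepsilon=O(1/\sqrt{\ln N})$ is as in Theorem 1. The time average of $\mu_{a_t}$ converges almost surely to a long-run outcome.*

**Proof.** See Appendix.

For instance, the $4\times4$ game of Viossat (2008) has a unique correlated equilibrium, in which both players use their fourth action. The continuous best-reply dynamics eliminates this action from an open set of initial conditions. A large harmonic population with graded clocks eventually uses it in nearly every match.

It is natural to suppose that people reconsider their actions when they have occasion to play. In that case the matching alone delivers the result.

**Corollary 2** *Suppose matches arrive at Poisson rate one, and one uniformly chosen member of each match revises. Under the harmonic matching with $M_j=2^j$, the conclusions of Theorem 1 and Corollary 1 hold with $\lambda=2$.*

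**Proof.** See Appendix.

## 5 Which assumptions are needed?

Three games show what can go wrong.

**Example 1** *There are four roles, with actions $\pm1$ and payoffs $\Pi_i=x_if_i$, where*

$$f_1=x_3+Kx_2(1-x_3x_4),\quad f_2=x_1,\quad f_3=-x_1+Kx_4(1-x_1x_2),\quad f_4=x_3.$$

*Roles 2 and 4 follow roles 1 and 3. The two pairs chase each other as in Matching Pennies. For large $K$, a coordinated pair starts to move only when the other pair is almost perfectly coordinated.*

**Example 2** *There are two roles, with actions $0,1$ and payoffs $\Pi_1=x_1(x_2-p)$ and $\Pi_2=x_2(p-x_1)$, where $p>0$ is small.*

**Example 3** *There are two roles. Each player chooses a flag $f_i\in\{0,1\}$ and a bit $s_i\in\{0,1\}$. Role 1 also chooses whether to bet, $b\in\{0,1\}$. For a small $p>0$,*

$$\Pi_1=f_2\mathbf 1\{s_1=s_2\}+b(p-s_2),\qquad \Pi_2=f_1\mathbf 1\{s_2\ne s_1\}.$$

*A player's own flag does not affect her payoff. Ties are broken by keeping one's flag and bit, and by not betting.*

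**Theorem 2** *(1) For every $\alpha<1$ there are $K$ and $\delta>0$ with the following property. In Example 1 under $\mu^\alpha$, for all $N\ge20$, every profile reachable by best replies from the profile $a\equiv+1$ has $D(\mu_a)\ge\delta$. The same holds under uniform matching.*

*(2) For every $\alpha>1$ there are $p,\delta>0$ with the following property. In Example 2 under $\mu^\alpha$, for all $N$ and all independent clocks whose rates depend only on the site, every long-run outcome $\psi$ of MBR has $D(\psi)\ge\delta$.*

*(3) There are $p,\delta>0$ with the following property. Take any matching with full support and at least two players in role 1, and independent clocks with equal rates. Then in Example 3 some long-run outcome $\psi$ of MBR has $D(\psi)\ge\delta$.*

**Proof.** See Appendix.

Part (1) says that when matching is too global, no order of revisions can help. In part (2), matching is too local, and a player's own move provokes a response that she did not forecast. In part (3), two players act as a pacemaker for everyone else.

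Combining these with Corollary 1 gives a characterization. Part (3) applies to every $\mu^\alpha$, since with two roles these matchings have full support.

**Corollary 3** *Fix $\alpha\in\mathbb R$ and $\lambda\ge1$, and consider the matchings $\mu^\alpha$ with independent clocks of rates $r_j=\lambda^{-j}$. The following are equivalent:*

*(1) for every finite game, with any number of roles, and all MBR rules, the maximum of $D$ over long-run outcomes tends to zero as $N\to\infty$;*

*(2) $\alpha=1$ and $\lambda>1$.*

The failure sets in gradually as $\alpha$ leaves 1. The matching $\mu^\alpha$ has concentration at most $|1-\alpha|+1/\ln N$, so Theorem 1 still gives a small error for exponents near 1.

## 6 How long does learning take?

Under the harmonic matching, for fixed $n$, $\lambda$ and accuracy, the number of sites required by Theorem 1 is polynomial in $|A|$. The waiting time, however, is exponential in the number of sites, because the slowest clock is so slow. We now make the waiting time polynomial too, and treat all sites alike. We use a hierarchical version of the harmonic matching, in the manner of Dyson (1969).

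Fix integers $B\ge4$ and $L\ge2$. There are $B^L$ sites, each with one player of each role. A site is a *district of rank* 0. A district of rank $k$ consists of $B$ districts of rank $k-1$, and the whole population is the district of rank $L$.

**Definition 5 (Nested Matching and Roving Revision)** *In the nested matching, a rank is drawn uniformly from $\{1,\dots,L\}$, and then a uniform district of that rank. Each role is filled independently and uniformly from this district.*

*Under roving revision, a marker occupies one site. At each ring of a single Poisson clock of rate one, the $n$ players at that site revise in turn. A rank $k\in\{1,\dots,L\}$ is then drawn with probability proportional to $B^{-2k}$, and the marker moves to a uniform site in its current district of rank $k$.*

The marker performs a symmetric random walk, so in the long run all players revise equally often. The opportunity to revise usually passes to someone nearby.

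**Theorem 3** *Consider the nested matching with roving revision. For every finite game, all rules with loss at most $\kappa$, every initial profile and position of the marker, every role $i$ and every date $t\ge B^{4L+2}$,*

$$ED_i(\mu_{a_t})\le Eg_i(a_t)\le\kappa+6\sqrt{\frac{\ln|A|}{L}}+\frac2L+\frac{2n+13}{B}.$$

**Proof.** See Appendix.

Under MBR, an expected average regret of at most $\varepsilon$ is obtained with $L=O(\varepsilon^{-2}\ln|A|)$ and $B=O(n/\varepsilon)$. The population size and the waiting time are then both at most

$$|A|^{O(\varepsilon^{-2}\ln(n/\varepsilon))}.$$

In the proof, the slow arc $I^+$ is replaced by a neighbouring district to which the marker has not returned.

## 7 Which equilibria can be learned?

So far we have shown that long-run outcomes are close to $\Psi(G)$. One may ask whether they are always confined to some smaller set. The next result enriches the population with types, which act as a correlation device that is independent of the game, in the spirit of Forges (1990).

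**Theorem 4** *For every $n$ there is a sequence of populations, matchings $\mu^{(k)}$ and independent clocks such that, for every finite $n$-player game $G$ played under MBR:*

*(1) $\limsup_tEg_i(a_t)\to0$ as $k\to\infty$, for every role and uniformly over initial profiles;*

*(2) every strict correlated equilibrium of $G$ is the limit of $\mu^{(k)}_{a^k}$ for some absorbing profiles $a^k$;*

*(3) if $G$ has a strict correlated equilibrium that uses every action, the set of long-run outcomes converges to $\Psi(G)$ in the Hausdorff metric.*

**Proof.** See Appendix.

Part (2) adapts the construction of Mailath, Samuelson and Shaked (1997). Koch (2008) studies the related question of local stability under a given signal structure. The new point is that a single sequence of populations accommodates all strict correlated equilibria of all games and also guarantees learning from every initial state.

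Part (3) applies to the Rock-Scissors-Paper game in Example 2 of Ianni (1998), where the uniform distribution on the six off-diagonal cells is strict. In such games the limiting prediction is exactly the set of correlated equilibria.

## 8 Conclusions

The pattern of meetings in a population can do the work that memory does in the standard procedures for learning correlated equilibrium. If meetings are spread over many spatial scales, and revisions are staggered in either of the two ways studied here, static expectations become approximately correct in every finite game.

The results have limits. For a fixed population, equilibrium is approximate, and the bounds concern average regret rather than the regret of every player. The populations we use grow exponentially in the inverse of the accuracy.

One case also remains partly open. The counterexample for equal independent clocks uses payoff ties and a matching with full support. We do not know whether such clocks can succeed in all games under some sparse matching, or in generic games under the harmonic one.

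## Appendix

We write $H$ for entropy and $KL$ for relative entropy, in natural logarithms. Both are additive over product distributions. We use Pinsker's inequality, $KL(p\,|\,q)\ge2\|p-q\|^2$.

**Proof of Proposition 1**

(1) The gain from a map $\phi$ is

$$\sum_{\omega\in\Omega_i}\mu(\omega)\big[\Pi_i(\phi(a_\omega),q_\omega(a))-\Pi_i(a_\omega,q_\omega(a))\big]\le g_i(a).$$

(2) Payoffs lie in $[0,1]$, so $|\Pi_i(b,q)-\Pi_i(b,q')|\le\|q-q'\|$. If $\omega$ has revised, $g_\omega(a_t)$ therefore exceeds her regret just after her last revision by at most $2e_\omega(t)$. Conditional on the whole allocation of revision opportunities, that earlier regret has expectation at most $\kappa$. If she has not revised, $g_\omega\le1=e_\omega$. ∎

**Proof of Proposition 2**

Fix $a$. We allow arcs longer than $N$, counting points with multiplicity. Let $h(\ell)\in[0,\ln|A|]$ be the average of $H(p_{[s,s+\ell)})$ over $s$.

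For $J=[s,s+2\ell)$ we have $z_{J,i}=\frac12(z_{I,i}+z_{I^+,i})$. Summing over roles and applying Pinsker's inequality,

$$
\begin{aligned}
H(p_J)-\tfrac12H(p_I)-\tfrac12H(p_{I^+})&=\tfrac12KL(p_I\,|\,p_J)+\tfrac12KL(p_{I^+}\,|\,p_J)\\
&\ge\|p_I-p_J\|^2+\|p_{I^+}-p_J\|^2\ \ge\ \tfrac12\Delta_I^2.
\end{aligned}
$$

Averaging over $s$ gives $E[\Delta_I^2\mid\ell]\le2[h(2\ell)-h(\ell)]$. In particular the right side is nonnegative, so

$$E\Delta_I^2\le2m\int_1^N[h(2\ell)-h(\ell)]\frac{d\ell}{\ell}=2m\Big[\int_N^{2N}h(\ell)\frac{d\ell}{\ell}-\int_1^2h(\ell)\frac{d\ell}{\ell}\Big]\le2m\ln2\,\ln|A|.$$

The claim follows from the Cauchy–Schwarz inequality. ∎

The next proofs use two standard properties of independent clocks.

**Lemma 1** *(1) Let $\tau$ be the last ring of the clock of $\omega$ up to date $t$. Then $t-\tau$ has density $r_\omega e^{-r_\omega u}$ on $[0,t]$, and with the remaining probability there is no ring. Given $t-\tau=u$, the profile $a_{\tau-}$ has the law of $a_{t-u}$, and the other clocks after $\tau$ are Poisson clocks independent of it. In a stationary version of the process the same holds for all $u\ge0$.*

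*(2) For $0\le u\le t$, the laws of $a_{t-u}$ and $a_t$ are at distance at most $u\sqrt{R/(2t)}$.*

**Proof.** (1) The conditioning concerns only the clock of $\omega$ on $[t-u,t]$. This is independent of the earlier history and of the other clocks.

(2) The profile $a_t$ is the state of a fixed discrete-time chain after an independent Poisson number of steps with mean $Rt$. For Poisson laws with means $x\le y$, the relative entropy is $x\ln(x/y)+y-x\le(y-x)^2/y$. Apply Pinsker's inequality with $x=R(t-u)$ and $y=Rt$. ∎

**Proof of Theorem 1**

By Proposition 1 it suffices to prove (1). We may assume $m\le1$, since otherwise $\varepsilon>1$.

Independently of the process, draw an arc $I=[s,s+\ell)$ and a role-$i$ player $\omega$ from it, as in Definition 4. Expectations below include this draw. Let $\tau$ be the last revision of $\omega$ up to $t$, and let $F$ be the event that there is one. By the choice of $t$,

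$$\Pr(F^c)\le e^{-r_{N-1}t}\le\frac1{r_{N-1}t}\le m.\tag{1}$$

The distribution $q_\omega(a)$ is the marginal on $A_{-i}$ of $E[p_I(a)\mid\omega]$. By convexity and the triangle inequality,

$$Ee_i(t)\le\Pr(F^c)+E\Delta_I(a_t)+E[\Delta_I(a_{\tau-});F]+E\big[\|p_{I^+}(a_t)-p_{I^+}(a_{\tau-})\|;F\big].\tag{2}$$

*The second and third terms.* Let $\rho=\sqrt{2\ln2\cdot m\ln|A|}$. Since $I$ is independent of $a_t$, Proposition 2 gives $E\Delta_I(a_t)\le\rho$. For fixed $I$ and $\omega$, Lemma 1 gives

$$E[\Delta_I(a_{\tau-});F]=\int_0^tr_\omega e^{-r_\omega u}E\Delta_I(a_{t-u})\,du\le E\Delta_I(a_t)+\frac1{r_\omega}\sqrt{\frac R{2t}}.$$

The last summand is at most $m$. Averaging over $I$ and $\omega$ bounds the third term of (2) by $\rho+m$.

*The fourth term.* The distance between two product distributions is at most the sum of the distances between their factors. The fourth term is therefore at most a sum over the $n$ roles. Each summand is the probability that $F$ holds and that a player $\omega'$ of that role, drawn from $I^+$, revises during $[\tau,t]$.

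We first set aside the event $s+2\ell>N$, on which we bound the distance by 1. Its probability is at most $2E\ell/N\le2m$.

Off this event, if $\omega$ lives at site $j$, then $\omega'$ lives at a site $j+d\le N-1$ with $d\ge0$. Given $I$ and $\omega$, each value of $d$ has probability at most $1/\ell$. For $d\ge1$ the two clocks are independent, so the probability that $F$ holds and $\omega'$ revises during $[\tau,t]$ is at most

$$r_{j+d}\,E[t-\tau;F]\le r_{j+d}/r_j\le\lambda^{-d}.$$

The bound $\lambda^{-d}$ is trivial for $d=0$. Since $E[1/\ell]\le m$, the fourth term is at most

$$2m+n\,E[1/\ell]\sum_{d\ge0}\lambda^{-d}\le2m+\frac{n\lambda}{\lambda-1}m.$$

Together with (1), these bounds give $Ee_i(t)\le2\rho+\big(4+\frac{n\lambda}{\lambda-1}\big)m\le\varepsilon$. ∎

**Proof of Corollary 1**

By compactness there is $\delta>0$ such that $D\ge\delta$ outside $V$. For large $t$, Theorem 1 and Markov's inequality give $\Pr[\mu_{a_t}\notin V]\le2n\varepsilon/\delta$, which tends to zero with $1/\ln N$.

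Convexity gives $D_i(E\mu_{a_t})\le2\varepsilon$ for large $t$, and this passes to long-run outcomes. Finally, the chain almost surely enters a recurrent class. By the ergodic theorem, the time average of $\mu_{a_t}$ converges to the long-run outcome of the process started in that class. ∎

**Proof of Corollary 2**

A player at site $j$ has $\mu(\omega)=2^{-j}/N$. By Poisson thinning, the players have independent clocks of rates $\mu(\omega)/n$. These are graded with ratio 2. ∎

**Proof of Theorem 2, part (1)**

We use only that $\Pr[\ell\le xN]\le x^{1-\alpha}$ for $0<x<1$. This holds for $\mu^\alpha$, and also for uniform matching, which is the case $\ell=N$.

*Step 1: three estimates.* Conditioning on a given player being drawn does not change the law of $\ell$. Hence, if $S$ is a set of at most $\eta N$ sites, her opponent of a given role lives in $S$ with probability at most

$$E\min(1,\eta N/\ell)\le\varphi(\eta):=\eta^{1/2}+\eta^{(1-\alpha)/2}.\tag{3}$$

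Next, any four sites leave a gap of length at least $(N-4)/4\ge N/5$. If $\ell>0.9N$, the complement of the arc lies in this gap with probability at least $1/10$. Each quadruple of players therefore has probability at least $cN^{-4}$, where $c=(1-0.9^{1-\alpha})/10$. Let $X_i$ denote the mean action of role $i$. For every player $\omega$ of role 1, it follows that

$$E[1-x_3x_4\mid\omega]\ge c(1-X_3X_4).\tag{4}$$

Finally, for a set $S$ of sites, call an arc of length in $[1,N]$ *heavy* if $S$ occupies more than a quarter of it. Let $S^*\supseteq S$ be the set of sites that meet a heavy arc. Choose one heavy arc for each site of $S^*$, and pass to a minimal subfamily with the same union. This subfamily covers no point more than twice, so its total length is at most $8|S|$. An arc of length $\ell\ge1$ meets at most $3\ell$ sites. Thus $|S^*|\le24|S|$.

Fix $\eta>0$ such that $\varphi_0:=\varphi(24\eta)<1/2$, and put $K=2/(c\eta)$.

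*Step 2: an invariant set.* Say that the pair $(1,2)$ is *locked at* $\zeta\in\{\pm1\}$ if there is a set $S$ of at most $\eta N$ sites such that role 2 plays $\zeta$ outside $S$ and role 1 plays $\zeta$ outside $S^*$. Define locking of $(3,4)$ in the same way.

We claim that best replies preserve the property that some pair is locked. The game is invariant under the relabelling $(x_1,x_2,x_3,x_4)\mapsto(x_3,x_4,-x_1,-x_2)$, so we may assume that $(1,2)$ is locked at $+1$.

Revisions in roles 3 and 4 do not affect this lock. Nor do revisions by role-1 players in $S^*$. By (3), every role-2 player strictly prefers $+1$.

There remains a role-1 player $\omega$ outside $S^*$. In every arc from which she can be drawn, the mean action of role 2 is at least $1/2$. Roles are independent given the arc, so (4) yields

$$E[f_1\mid\omega]\ge-1+\frac K2E[1-x_3x_4\mid\omega]\ge-1+\frac{1-X_3X_4}{\eta}.$$

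She can thus choose $-1$ only if $X_3X_4\ge1-\eta$. In that case roles 3 and 4 have the same majority action, and each has at most $\eta N/2$ dissenters. Taking the sites of these dissenters as the exceptional set shows that $(3,4)$ is locked, both before and after her move. This proves the claim. The profile $a\equiv+1$ is locked.

*Step 3: locked profiles are far from equilibrium.* Suppose no $\delta$ as in the statement exists. By compactness and symmetry, some $\psi\in\Psi(G)$ is then a limit of distributions $\mu_a$, with $N\ge20$ possibly varying, in which $(1,2)$ is locked at $+1$.

By (3), $\psi(x_1=x_2=-1)\le\varphi_0\,\psi(x_2=-1)$. The equilibrium condition for role 2 therefore forces $x_2=1$ almost surely. We show next that $x_3=x_4=-1$ almost surely.

If $\psi(x_1=-1)=0$, then $f_3=-1$. Hence $x_3=-1$, and then $x_4=-1$.

If $\psi(x_1=-1)>0$, sum (4) over the players who choose $-1$ and pass to the limit. The equilibrium condition for role 1 gives

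$$0\ge E_\psi[x_3+K(1-x_3x_4)\mid x_1=-1]\ge-1+Kc(1-X_3X_4),\tag{5}$$

where the $X_i$ are now the means under $\psi$. So $X_3X_4\ge1-\eta/2$. Let $\zeta$ be the common sign of $X_3$ and $X_4$. Far along the sequence, role 3 has at most $\eta N$ dissenters from $\zeta$. By (3), under $\psi$ the event $x_3=-\zeta$ has probability at most $\varphi_0$, conditional on any action of role 1 or of role 4 that has positive probability. The first inequality in (5) then excludes $\zeta=1$, and the equilibrium condition for role 4 gives $x_4=-1$. Now $f_3=-x_1-K(1-x_1)<0$, so $x_3=-1$.

In both cases $f_1=-1$ almost surely, so $x_1=-1$ almost surely. This contradicts $\psi(x_1=-1)\le24\eta<1$. ∎

**Proof of Theorem 2, part (2)**

We have $\Pr[\ell\le2]\ge1-2^{1-\alpha}$, and an arc of length at most 2 meets at most three sites. Each player therefore meets the opponent at her own site with conditional probability at least $w=(1-2^{1-\alpha})/3$. Put $p=w/4$. A role-1 player then strictly prefers action 1 whenever the role-2 player at her site plays 1.

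A long-run outcome $\psi$ is the mean of $\mu_a$ under an invariant law. Consider the corresponding stationary process, and fix a site. With probability $1/2$, its role-1 player has revised more recently than its role-2 player. By Lemma 1(1), this event is independent of the latter's current action. If it occurs and that action is 1, both play 1. Summing over sites,

$$\psi(1,1)\ge\frac w2\,\psi(x_2=1)=2p\,\psi(x_2=1).\tag{6}$$

In a correlated equilibrium, the condition for role 2 gives $\psi(1,1)\le p\,\psi(x_2=1)$. With (6), this forces $x_2=0$ almost surely. Then role 1 must play 0, against which role 2 strictly prefers 1. So the compact set defined by (6) contains no correlated equilibrium, and $D$ has a positive minimum on it. ∎

**Proof of Theorem 2, part (3)**

Normalize all rates to one. Start with exactly one flagged player in each role, and call these two the *leaders*. Choose leader 1 so that her probability of being drawn is at most $1/2$.

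Flags never change. By full support, a revising role-1 player copies the bit of leader 2, and a revising role-2 player takes the bit opposite to that of leader 1. A role-1 player bets exactly when her observation gives $s_2=1$ probability less than $p$.

From any profile with these flags, leader 1 holds any prescribed bit one unit of time later with probability at least $c_0=e^{-1}(1-e^{-1/2})^2$. Indeed, her bit is unchanged if she does not revise. It is reversed if, of the two leaders, only leader 2 revises in the first half of the interval and only leader 1 in the second.

If she then does not revise for a further time $T$, every role-2 player who revises during that time holds the opposite bit. Taking $T\in[1,2]$, we find that a given role-2 player holds bit 1 after any time $u\in[2,3]$ with probability at least $c_1=c_0e^{-2}(1-e^{-1})$. Define $p$ by

$$2p=c_1(e^{-2}-e^{-3}).$$

Consider the stationary process whose law is the limit law from our initial profile. Let $\omega$ be an unflagged role-1 player, and let $\beta_\omega$ be the probability that $q_\omega(a)$ gives $s_2=1$ probability less than $p$. By Lemma 1(1), $\beta_\omega$ is also the probability that she is currently betting.

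Her clock has no effect on the bits of role 2. Restricting attention to last revisions made between 2 and 3 units of time ago, we obtain for every role-2 player $\omega'$

$$\Pr[\omega\text{ bets and }\omega'\text{ holds bit }1]\ge2p\,\beta_\omega.$$

To bound $\beta_\omega$, prescribe bit 1 for leader 1 and choose $T$ with $e^{-T}=p/2$. With probability at least $c_0p/2$, she holds this bit after one unit of time and does not revise for a further time $T$. Conditional on this, the expected weight that $q_\omega$ puts on $s_2=1$ at the end is at most $p/2$. Markov's inequality gives $\beta_\omega\ge c_0p/4$.

Now consider the deviation that withdraws the bet from every unflagged action of role 1. At the long-run outcome, before rescaling, it gains at least

$$\sum_{\omega\text{ unflagged}}\mu(\omega)(2p-p)\beta_\omega\ge c_0p^2/8.$$

This bound does not depend on the matching. ∎

**Proof of Theorem 3**

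Put $K=B^2$. For a district $C$, let $p_C(a)$ be the product over roles of the action distributions in $C$. Then $q_\omega(a)$ is the marginal on $A_{-i}$ of the average of $p_C(a)$ over the $L$ districts of ranks $1,\dots,L$ that contain $\omega$.

*Step 1: entropy.* Let $d_k(a)$ be the average of $\|p_C(a)-p_P(a)\|$ over districts $C$ of rank $k$, where $P$ is the district of rank $k+1$ containing $C$. Let $h_k$ be the average of $H(p_C(a))$ at rank $k$.

For each role, the distribution in $P$ is the average of those in its subdistricts. So $h_{k+1}-h_k$ is the average of $KL(p_C\,|\,p_P)$, which is at least $2d_k^2$. Summing over $k$ and using the Cauchy–Schwarz inequality, we obtain for every profile

$$\frac1L\sum_{k=1}^{L-1}d_k(a)\le\sqrt{\frac{\ln|A|}{2L}}.\tag{7}$$

*Step 2: visits.* A *visit* to a site is one step, in which its $n$ players revise. A visit to a district of rank $k\ge1$ consists of $J$ successive visits to independently and uniformly chosen subdistricts. Here $J$ is drawn afresh each time, with $\Pr[J=j]=K^{-1}(1-K^{-1})^{j-1}$ for $j\ge1$.

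After each step, a visit to the whole population ends with probability $K^{-L}$. With probability $K^{-(k-1)}(1-K^{-1})$, the lowest-ranked visit that continues has rank $k$, and the next site is then uniform in the current district of rank $k$. A visit to the whole population is therefore the walk of Definition 5, started at a uniform site and stopped after an independent geometric number of steps with mean $K^L$.

Let $\pi_k$ be the probability that a visit of rank $k$ misses a given site of its district. We claim that $\pi_k\le2/B$. Clearly $\pi_0=0$. If the claim holds for $k-1$, each subvisit hits the site with probability $\theta=(1-\pi_{k-1})/B\ge1/(2B)$. Hence

$$\pi_k=E(1-\theta)^J=\frac{1-\theta}{1+(K-1)\theta}\le\frac1{K\theta}\le\frac2B.$$

*Step 3: errors at the end of a visit.* Run one visit to the whole population from an arbitrary profile, and let $a^*$ be the final profile. Fix a role $i$ and a rank $1\le k<L$. For a site $v$, let $a^v$ be the profile at the last revision of its role-$i$ player. With $C$ the rank-$k$ district of $v$, put

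$$\delta_k(v)=\|p_C(a^v)-p_C(a^*)\|,$$

and put $\delta_k(v)=1$ if $v$ is never hit.

Condition on the sequence of districts that receive the visits of rank $k$. Given this sequence, each of these visits still uses fresh randomness. Within each district of rank $k+1$, order the $B$ subdistricts by their last visits, placing unvisited ones first in a fixed order.

Suppose $C$ is visited and is not first, and let $C'$ be its predecessor. Condition also on the history before the last visit to $C$. Since $C'$ is not visited again, $w=p_{C'}(a^*)$ is now fixed.

Within this last visit, let $y_j$ be the value of $p_C$ after $j$ subvisits. Extend $(y_j)$ to an infinite sequence independent of $J$. Then $p_C(a^*)=y_J$. If this visit hits $v$, let $j^*$ be the last subvisit to do so. During a subvisit, at most a fraction $1/B$ of each role in $C$ changes action, so

$$\|p_C(a^v)-y_{j^*-1}\|\le n/B.$$

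The event $\{j^*=j\}$ depends only on $J$ and on the sites hit from subvisit $j$ onwards. It is therefore independent of $y_{j-1}$. Its probability is

$$\Pr[J\ge j]\cdot\theta\cdot E(1-\theta)^{J-1}.$$

These probabilities are proportional to $\Pr[J=j]$ and sum to at most one, so $\Pr[j^*=j]\le\Pr[J=j]$. Also, conditional on $J\ge2$, the variable $J-1$ has the law of $J$. It follows that

$$E\big[\|y_{j^*-1}-w\|;\ v\text{ is hit}\big]\le E\|y_{J-1}-w\|\le\frac1K+E\|y_J-w\|.$$

By the triangle inequality through $w$, still conditionally,

$$E\delta_k(v)\le\pi_k+\frac nB+\frac1K+2E\|p_C(a^*)-p_{C'}(a^*)\|.$$

Now average over sites and remove the conditioning. The districts that come first form a fraction $1/B$, and the expected fraction of unvisited districts is at most $\pi_L$. For these we use $\delta_k\le1$. For the others, compare both $C$ and $C'$ with their common parent, and note that each district is a predecessor at most once. This gives

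$$B^{-L}\sum_vE\delta_k(v)\le4Ed_k(a^*)+\frac{n+6}{B}.$$

Average over ranks, bound the term of rank $L$ by 1, and use (7). The expected average forecast error at the end of the visit is at most $\sqrt{8\ln|A|/L}+1/L+(n+6)/B$. As in Proposition 1,

$$Eg_i(a^*)\le\gamma:=\kappa+6\sqrt{\frac{\ln|A|}L}+\frac2L+\frac{2n+12}B.$$

*Step 4: fixed dates.* Start from any profile and any position of the marker, and stop after an independent geometric number $T$ of steps with mean $K^L$. With probability $1-1/K$, a move of rank $L$ occurs before the stop. What follows the first such move is a visit to the whole population. The expected value of $g_i$ at the stop is thus at most $\gamma+1/K$.

The number $X$ of steps up to date $t$ is Poisson with mean $t$. By the Markov property, the bound $\gamma+1/K$ holds after $X+T$ steps. The laws of $X$ and $X+1$ are at distance $\frac12E|1-X/t|\le1/(2\sqrt t)$. So the laws of $X$ and $X+T$ are at distance at most $K^L/(2\sqrt t)\le1/(2B)$. Hence

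$$Eg_i(a_t)\le\gamma+\frac1K+\frac1{2B}\le\gamma+\frac1B.$$

This is the stated bound. ∎

**Proof of Theorem 4**

Label the actions of each role $1,2,\dots$, and consider $k\ge\max(3,\max_i|A_i|)$. Let $Q_k$ be the finite set of distributions on $\{1,\dots,k\}^n$ whose probabilities are multiples of $1/k!$. Independently for each $\psi\in Q_k$, draw $x^\psi$ from $\psi$. The *type* of role $i$ is $\theta_i=(x_i^\psi)_{\psi\in Q_k}$. Let $n_k$ be the total number of types of positive probability, with types of different roles counted as distinct.

Take a circle with $\ln N\ge k\,n_k\ln k$. Place one player of each type at each site $j$, with rate $2^{-j}$. To form a match, draw $(\theta_1,\dots,\theta_n)$ as above. Independently, draw a site for each role as in the harmonic matching. Match the players who have these types and sites. Nothing in this construction depends on $G$.

(1) Let $G^k$ be the game with one role for each type. In it, a type $\theta$ of role $i$ chooses $x_\theta\in A_i$ and receives

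$$E[\Pi_i(x_{\theta_1},\dots,x_{\theta_n})\mid\theta_i=\theta].$$

Our population is also a population for $G^k$ under the harmonic matching. Each player has the same expected payoffs in the two descriptions, and her observation in the first is a function of her observation in the second. Our process is therefore an MBR process for $G^k$.

Theorem 1 applies with $n_k$ roles, at most $k^{n_k}$ action profiles, and $\lambda=2$. At late dates it bounds the expected average regret of every type by $6/\sqrt k+8/k$. The average regret of role $i$ is a weighted average of those of its types.

(2) Suppose $\psi\in Q_k$ is a strict correlated equilibrium of $G$. Let each player use the $\psi$-component of her type. Since the components are independent, a player who uses $x_i$ faces $\psi(\cdot\mid x_i)$. Her action is thus her unique best reply, so the profile is absorbing, and it induces $\psi$.

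Every strict correlated equilibrium is a limit of strict ones with rational probabilities and the same support. Each of these lies in $Q_k$ for all large $k$.

(3) Let $\psi^0$ be strict and use every action. For $\psi\in\Psi(G)$ and $0<x\le1$, the distribution $(1-x)\psi+x\psi^0$ is a strict correlated equilibrium. So strict correlated equilibria are dense in the compact set $\Psi(G)$. By (2), for large $k$ every point of $\Psi(G)$ is close to a long-run outcome. By (1), Proposition 1 and the convexity of each $D_i$, every long-run outcome is close to $\Psi(G)$. ∎

## Notes

[1] With independent clocks, the sequence of profiles at successive revisions is a discrete-time process of the kind studied by Ianni, in which player $\omega$ is selected with probability $r_\omega/R$. The two versions have the same invariant laws. Her convergence result for potential games holds for any positive selection probabilities.

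[2] The logit lottery maximizes expected payoff plus $\sigma^{-1}$ times entropy, which gives the bound on its loss. We apply the rule to payoffs conditional on being matched. The proof of Ianni's Theorem 2 uses unconditional payoffs. The distinction does not matter for MBR.
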